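\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newenvironment{tab}{\begin{tabbing}
MMMM\=aaa\=aaa\=aaa\=aaa\= \kill}{\end{tabbing}}
\newcommand{\V}[1]{\mbox{\textsl{#1}}}
\newcommand{\T}[1]{\mbox{\texttt{#1}}}
\newcommand{\K}[1]{\mbox{\textbf{#1}}}
\newcommand{\nbh}{\V{nbh}}  \newcommand{\pc}{\V{pc}}
\newcommand{\st}{\V{st}}    \newcommand{\free}{\V{free}}
\newcommand{\we}{\V{we}}    \newcommand{\wl}{\V{wl}}
\newcommand{\CS}{\V{CS}}
\newcommand{\notify}{\T{notify}}  \newcommand{\early}{\T{early}}
\newcommand{\late}{\T{late}}      \newcommand{\both}{\T{both}}
\newcommand{\inc}{\T{++}}         \newcommand{\dec}{\T{-{}-}}
\newcommand{\alt}{[\!]\quad}      \newcommand{\TO}{\quad\to\quad}

\begin{document}
\begin{center}
{\Large Partial mutual exclusion with three messages per neighbour}\\
\mbox{}\\ Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In partial mutual exclusion, each of infinitely many processes is given
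a new finite set of neighbours whenever it needs its critical section,
and mutual neighbours must exclude each other. Hesselink solved this
problem with up to six asynchronous messages per neighbour, with
starvation freedom, maximal concurrency, and first-come first-served
order (FCFS). We obtain these properties in the same model with two or
three messages per neighbour. The messages carry no data, and aborting
requires no waiting. Like Hesselink's algorithm, ours is memoryless:
left alone, the system returns to its initial state. We prove that
three is optimal among memoryless, starvation free FCFS algorithms for
infinitely many processes, even with messages of unbounded size. Here
messages are counted for each pair of processes and amortized over its
requests. For FIFO channels, the optimum in the same class is exactly
$5/2$. If FCFS is dropped, it is $2$.
\end{abstract}

\noindent Key words: drinking philosophers; message complexity;
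first-come first-served; starvation freedom; lower bounds

\section{Introduction}

The dining philosophers of Dijkstra \cite{Dij71} and the drinking
philosophers of Chandy and Misra \cite{ChM84} compete along the edges
of a fixed finite graph. Hesselink's \emph{partial mutual exclusion}
problem \cite{Hes11} has no such graph. The processes are the natural
numbers. The environment may \emph{prompt} any idle process $p$ with
any finite set $\nbh.p$ of other processes, its neighbours. This opens
a \emph{session} of $p$. The session ends after $p$ has passed through
its critical section \CS, or when the environment aborts it. Then $p$
is idle again and $\nbh.p$ is empty.

Two processes are in \emph{conflict}, written $p\bowtie q$, if
$q\in\nbh.p$ and $p\in\nbh.q$. The safety requirement is
\begin{tab}
\V{PMX:} \> $p\bowtie q \;\Rightarrow\;
\neg\,(p\ \K{in}\ \CS \land q\ \K{in}\ \CS)$ .
\end{tab}
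There is no shared memory. Messages are reliable, but their delays are
arbitrary and they may overtake one another.

By a \emph{solution} we mean an algorithm that satisfies \V{PMX} and is
\emph{starvation free}: under weak fairness, every session ends. Two
further properties are required in \cite{Hes11}. \emph{Maximal
concurrency} says that, if only $p$ and the handling of messages to and
from $p$ are treated fairly, a session of $p$ still ends unless $p$
stays in conflict with some process forever.

The other property is \emph{first-come first-served} order (FCFS). On
its way to \CS, a process takes a \emph{start} step, in which it sends
one notification to each neighbour and nothing else. If the
notification of $q$ has reached $p$ when $p$ starts, and $p\bowtie q$,
then $p$ must not enter \CS\ until $q$ has entered \CS\ or aborted.
This would say nothing if the start could be postponed until the
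competition is over. We therefore include in FCFS that a process
prompted in its initial state can start at once, as it can in
\cite{Hes11}.

The main result of \cite{Hes11} is a solution with both properties that
uses between three and six messages for each session and each
neighbour. We lower this to between two and three, and we prove a
matching lower bound for algorithms that, like both of these, retain no
information when the system is at rest.

\subsection{Results and sketch of the solution}

For a finite execution, let $s(p,q)$ be the number of sessions of $p$
with neighbour $q$. Let $M(p,q)$ be the number of messages sent between
$p$ and $q$, in either direction. The \emph{cost} of an algorithm is
the least $c$ such that
\begin{equation}\label{cost}
M(p,q)\;\le\; c\cdot(s(p,q)+s(q,p))
\end{equation}
for all $p\ne q$ and all finite executions, and is infinite if there is
no such $c$. Our results and their closest predecessors are as follows.

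\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}c@{\qquad}c@{\qquad}l}
algorithm & channels & FCFS & cost & lower bound\\ \hline
\cite{Hes11} & non-FIFO & yes & 6 & \\
\cite{Hes13}, central algorithm & non-FIFO & no & 4 & \\ \hline
Section \ref{algorithm} & non-FIFO & yes & 3 & 3 (Theorem \ref{low3})\\
Section \ref{fifo} & FIFO & yes & 5/2 & 5/2 (Theorem \ref{low52})\\
Section \ref{nofcfs} & non-FIFO & no & 2 & 2 (Theorem \ref{two})
\end{tabular}
\end{center}

The lower bounds 3 and $5/2$ hold for solutions that are memoryless in
the sense of Section \ref{restrictions}, and their proofs use that
there are infinitely many processes. All three of our algorithms are
memoryless, have maximal concurrency, and use messages without data.
They can be aborted in one step at any moment before \CS.

As in \cite{Hes11}, a process first waits for its FCFS predecessors and
then competes with the other neighbours, where the lower process number
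has priority. In \cite{Hes11} each of these two stages has its own
messages. We let the answers to the notifications do the work of both.
Every notification gets an early answer and a late answer, which
usually travel in a single message. They are separated only to settle
the order of two processes whose notifications seem to have crossed.

\subsection{Restrictions}\label{restrictions}

Say that $p$ and $q$ are \emph{related} when $q\in\nbh.p$ or
$p\in\nbh.q$. Suppose that every message is handled within time
$\Delta$ of being sent. The algorithm of \cite{Hes11} obeys a
communication restriction (CR) and a memory restriction (MR). A process
sends only to processes that were related to it at some moment in the
last $\Delta$ time units. It stores data only about processes that were
related to it at some moment in the last $2\Delta$ time units. Our main
algorithm obeys both restrictions with the same constants. Its safety
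and liveness do not depend on $\Delta$.

For the lower bounds we need a memory restriction that does not mention
time. We call an algorithm \emph{memoryless} if, from every reachable
state, the initial state of the whole system can be reached without
steps of the environment. This is how we formalize the idea behind (MR)
that a system at rest remembers nothing. The algorithm of \cite{Hes11}
is memoryless, while algorithms with logical clocks are not. The term
is borrowed from shared-memory mutual exclusion, see e.g.\
\cite{Tau23}.

\subsection{Overview and verification}

Section \ref{algorithm} presents the algorithm and counts its messages.
Section \ref{safety} proves \V{PMX} and FCFS from seven invariants, and
Section \ref{liveness} proves the progress properties. Section
\ref{variations} treats the two cheaper variations. The lower bounds
are in Section \ref{lower}, and the conclusions in Section
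\ref{conclusion}. All proofs are given in the text. Unlike those of
\cite{Hes11}, they have not been checked with a proof assistant.

\subsection{Related research}

We take from \cite{Hes11} the problem, the program notation, and the
rule that the lower process has priority but must ask for it. We also
take over the division into two stages, which goes back to Lycklama and
Hadzilacos \cite{LyH91}. In the sequel \cite{Hes13}, Hesselink reduces
the count to three or four messages per neighbour, and gives up FCFS by
sending the notifications later. That paper also treats compatibility
of jobs and the discovery of neighbours, which we do not consider.

Permission by deferred replies is due to Ricart and Agrawala
\cite{RiA81}, whose mutual exclusion algorithm uses two messages per
competitor. Ginat, Shankar, and Agrawala \cite{GSA89} obtain at most
two messages per bottle for the drinking philosophers. Lodha and
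Kshemkalyani \cite{LoK00} let a concurrent request stand in for a
reply, an idea that we use as well. These algorithms order the requests
by sequence numbers that survive idle periods, so they are outside the
scope of our lower bounds 3 and $5/2$. The numbers of \cite{RiA81} can
be kept bounded, but the bound depends on the number of processes.

Daymude, Richa, and Scheideler \cite{DRS22} solve a local mutual
exclusion problem with messages of constant size in anonymous dynamic
networks. Their algorithm repeats random trials and is starvation free
with probability~1.

Cutting and pasting of executions is a standard tool for lower bounds
\cite{Lyn96}. We know of no earlier lower bound above two messages per
neighbour for the present problem.

\subsection{Messages and channels}\label{channels}

We use the channel model of \cite{Hes11}. The natural number $m.p.q$,
initially 0, counts the messages of type $m$ in transit from $p$ to
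$q$. The sender increments it, and the receiver may decrement it when
it is positive. Thus equal messages in one channel have no separate
identity, and the latest notification of $q$ has reached $p$ precisely
when $\notify.q.p=0$. In our algorithm these counters are at most 2,
whereas in \cite{Hes11} they are at most 1.

When we speak of \emph{FIFO channels}, all messages from $p$ to $q$
form one queue, of which only the head can be received. Then $m.p.q$
counts the messages of type $m$ in this queue.

\section{The Algorithm}\label{algorithm}

Process $p$ consists of the components $\K{environ}(p)$ and
$\K{forward}(p)$ of Figure \ref{fwd}, and a component
$\K{receive}(q,p)$ of Figure \ref{rcv} for every $q\ne p$. Each guarded
alternative is one atomic step.

The private variables are the set \nbh, initially empty, the program
counter \pc, initially 11, and three functions \st, \we, \wl\ from
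processes to $\{0,1,2\}$, initially zero. Only their nonzero values are
stored. Outside the code, we write $\st.p(q)$ for the value of $\st(q)$
at process $p$, and similarly for the other variables. We write
$p\ \K{at}\ \ell$ for $\pc.p=\ell$, and $p\ \K{in}\ \{\ell\dots\}$ for
$\pc.p\ge\ell$. A process is idle at line 11 and in \CS\ at line 15.
The \K{forward} step at line 12 is its start step.

\begin{figure}[t]
\begin{tab}
\> $\K{environ}(p):$\\
\>\> $\alt \pc=11 \TO \K{choose}$ finite \nbh\ with $p\notin\nbh$ ;
     $\pc:=12$ .\\
\>\> $\alt \pc\in\{12,13,14\} \TO \V{leave}$ .\\[1ex]
\> $\K{forward}(p):$\\
\>\> $\alt \pc=12 \land
     (\forall q\in\nbh: \we(q)\le1 \land \wl(q)\le1) \TO$\\
\>\>\>\> $\K{for}\ q\in\nbh\ \K{do}\ \notify.p.q\inc$ ;
     $\we(q)\inc$ ; $\wl(q)\inc\ \K{od}$ ;\\
\>\>\>\> $\pc:=13$ .\\
\>\> $\alt \pc=13 \land (\forall q\in\nbh: \wl(q)=0 \lor \st(q)>0)
     \TO \pc:=14$ .\\
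\>\> $\alt \pc=14 \land (\forall q\in\nbh: \free(q)) \TO \pc:=15$ .\\
\>\> $\alt \pc=15 \TO \CS$ ; \V{leave} .\\[1ex]
\> $\free(q)\;\equiv\;\K{if}\ p<q\ \K{then}\ \we(q)=0\ \K{else}\
     \wl(q)=0\lor\st(q)=1\ \K{endif}$ .\\[1ex]
\> $\V{leave}:$\\
\>\> $\K{for}\ q\in\nbh\ \K{with}\ \st(q)=1\ \K{do}\ \both.p.q\inc$ ;
     $\st(q):=0\ \K{od}$ ;\\
\>\> $\K{for}\ q\in\nbh\ \K{with}\ \st(q)=2\ \K{do}\ \late.p.q\inc$ ;
     $\st(q):=0\ \K{od}$ ;\\
\>\> $\nbh:=\emptyset$ ; $\pc:=11$ .
\end{tab}
\caption{Prompting, aborting, and the forward steps of $p$}\label{fwd}
\end{figure}

\begin{figure}[t]
\begin{tab}
\> $\K{receive}(q,p):$\\
\>\> $\alt \notify.q.p>0 \TO \notify.q.p\dec$ ;\\
\>\>\>\> $\K{if}\ \pc\ge13\land q\in\nbh\land\st(q)=0\
     \K{then}\ \st(q):=1$\\
\>\>\>\> $\K{else}\ \both.p.q\inc\ \K{endif}$ .\\
\>\> $\alt \early.q.p>0 \TO \early.q.p\dec$ ; $\we(q)\dec$ .\\
\>\> $\alt \late.q.p>0 \TO \late.q.p\dec$ ; $\wl(q)\dec$ .\\
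\>\> $\alt \both.q.p>0 \TO \both.q.p\dec$ ; $\we(q)\dec$ ;
     $\wl(q)\dec$ .\\
\T{ask:}\>\> $\alt p<q\land\st(q)=1\land\pc=14\land\we(q)>0 \TO$\\
\>\>\>\> $\early.p.q\inc$ ; $\st(q):=2$ .\\
\T{give:}\>\> $\alt q<p\land\st(q)=1\land\pc\le14\land
     \we(q)=0\land\wl(q)>0 \TO$\\
\>\>\>\> $\early.p.q\inc$ ; $\st(q):=2$ .
\end{tab}
\caption{How $p$ handles and answers the messages of $q$}\label{rcv}
\end{figure}

\subsection{Early and late answers}

A notification is answered either by the two messages \early\ and
\late, or by the single message \both, which has the effect of the two
together. The counters $\we(q)$ and $\wl(q)$ record how many early and
late answers are still expected from $q$.

A process that has started \emph{holds} the first notification that it
receives from each neighbour, and answers all other notifications at
once. The value $\st(q)=1$ means that a notification of $q$ is held and
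unanswered. The value 2 means that its early answer has been sent. All
remaining answers are sent when the session ends.

\subsection{The two waiting stages}

Line 13 enforces FCFS. If the notification of $q$ arrived before $p$
started, $p$ does not hold it, and must wait for the late answer of
$q$. If $p$ does hold a notification of $q$, it treats $q$ as a
concurrent competitor and leaves the decision to line 14.

At line 14, consider competitors $l<h$. Process $l$ needs the early
answer of $h$. As long as $h$ withholds that answer, it can therefore
enter \CS\ without hearing more from $l$. When $l$ has passed line 13,
it claims its priority by sending its own early answer (\T{ask}).
Process $h$ recognizes the claim as an early answer without a late one,
and gives way unless it is already in \CS\ (\T{give}).

A claim can be overtaken by the notification of a later session of $l$,
so that $h$ gives way to a session that ought to wait for it. This does
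no harm, because $h$ gives only the early answer and that session is
waiting at line 13 for the late one.

\subsection{Message complexity and waiting times}

\begin{theorem}\label{count}
Every notification causes at most two further messages, and there are
no other messages. Hence the cost is at most 3. A notification from $p$
to $q$ causes two further messages only if it arrives while
$p\in\nbh.q$.
\end{theorem}

\begin{proof}
A notification that is not held is answered by one message \both. A
held one sets $\st.q(p)$ to 1. This variable then returns to 0 either
directly, with one message \both, or via 2, with one \early\ and one
\late. Answers are sent in no other way. \qed
\end{proof}

Now assume the delay bound $\Delta$. At time $\Delta$ after the latest
start of $p$, all its notifications have arrived, and each receiver has
completely answered all but at most one of them. These answers arrive
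within another $\Delta$. So the condition at line 12 holds at most
$2\Delta$ after the previous start, whatever the competitors do. This
matches \cite{Hes11}. A process without conflicts has all its answers
$2\Delta$ after its start. Note that it waits for all its neighbours,
while in \cite{Hes11} it needs answers only from the higher ones.
Aborting never waits, while in \cite{Hes11} it may have to wait for
the \CS\ of a neighbour.

Process $p$ sends to $q$ only when $q\in\nbh.p$ or when it receives a
notification from $q$. This gives (CR). If $p$ and $q$ have been
unrelated for $2\Delta$, neither has held a notification of the other
in that period, and all notifications and answers between them have
arrived. Their variables for each other are then zero. This gives (MR).

\section{Verification of Safety}\label{safety}

We write $|b|$ for 1 if $b$ holds and for 0 otherwise. The invariants
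are asserted for all $p\ne q$. All of them hold initially.

\subsection{The invariants}

Notifications are held only during a started session:
\begin{tab}
\V{Iq0:} \> $\st.p(q)>0 \;\Rightarrow\;
p\ \K{in}\ \{13\dots\}\land q\in\nbh.p$ .
\end{tab}
Indeed, $\st.p(q)$ becomes positive only under this condition, and
\V{leave} resets it.

The two counters account for all incompletely answered notifications:
\begin{tab}
\V{Iq1:} \> $\we.p(q)=\notify.p.q+|\st.q(p)=1|+\early.q.p+\both.q.p$ ,\\
\V{Iq2:} \> $\wl.p(q)=\notify.p.q+|\st.q(p)>0|+\late.q.p+\both.q.p$ .
\end{tab}
Sending a notification adds 1 to both sides of both equations. Its
reception moves a unit from the first term on the right to the second
or the fourth. The steps \T{ask} and \T{give} of $q$ move a unit from
the second term to the third in \V{Iq1}, and do not affect \V{Iq2}. If
$q$ leaves with $\st.q(p)=1$, a unit moves from the second term to the
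fourth in both equations. If it leaves with $\st.q(p)=2$, a unit moves
from the second term to the third in \V{Iq2}, and \V{Iq1} is not
affected. Reception of an answer subtracts 1 from both sides of the
equations in which it occurs.

It follows that the counters are never negative. They increase only in
the start step, whose guard keeps them at most 2.

Between started processes in conflict, some notification is always in
transit or held:
\begin{tab}
\V{Iq3:} \> $p\bowtie q\land p\ \K{in}\ \{13\dots\}\land
q\ \K{in}\ \{13\dots\}$\\
\>\> $\Rightarrow\;\notify.p.q+\notify.q.p+\st.p(q)+\st.q(p)>0$ .
\end{tab}
The antecedent becomes true only when one of the two starts, and this
step sends a notification to the other. While the antecedent holds,
reception of such a notification leaves the receiver's value of \st\
positive. The values of \st\ decrease only in \V{leave}, which
falsifies the antecedent.

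Finally, we have
\begin{tab}
\V{Iq4:} \> $p<q\land p\ \K{in}\ \{14\dots\}\land q\in\nbh.p
\;\Rightarrow\;\wl.p(q)=0\lor\st.p(q)>0$ ,\\
\V{Iq5:} \> $p\ \K{at}\ 15\land q\in\nbh.p\;\Rightarrow\;\free.p(q)$ ,\\
\V{Iq6:} \> $p<q\land\st.p(q)=2\;\Rightarrow\;p\ \K{in}\ \{14\dots\}$ .
\end{tab}
The guards of lines 13 and 14 establish \V{Iq4} and \V{Iq5}. Between
start and \V{leave}, a counter that is zero stays zero. For $p<q$, the
value $\st.p(q)$ does not decrease in that period. For $q<p$, the value
$\st.p(q)=1$ can be changed in that period only by \T{give}, which is
disabled at 15. So \V{Iq4} and \V{Iq5} are preserved. Predicate \V{Iq6}
holds because, for $p<q$, the value 2 is assigned only by \T{ask} at
line 14, and is reset by \V{leave}.

\subsection{The proofs of mutual exclusion and FCFS}

\begin{theorem}\label{pmx}
The algorithm satisfies \V{PMX}.
\end{theorem}

\begin{proof}
Suppose that $l<h$ are in conflict and both at 15. By \V{Iq5} we have
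$\we.l(h)=0$. So \V{Iq1} gives $\notify.l.h=0$ and $\st.h(l)\ne1$. Now
\V{Iq5} for $h$ gives $\wl.h(l)=0$, and \V{Iq2} gives
$\notify.h.l=\st.l(h)=0$. Then $\wl.l(h)=0$ by \V{Iq4}, and
$\st.h(l)=0$ by \V{Iq2}. All four terms in \V{Iq3} vanish, a
contradiction. \qed
\end{proof}

\begin{theorem}\label{fcfs}
The algorithm satisfies FCFS. More precisely, let $p$ start in a state
with $p\bowtie q$, $q\ \K{in}\ \{13\dots\}$, and $\notify.q.p=0$. Then
$p$ stays at 13 as long as both sessions last.
\end{theorem}

\begin{proof}
When $p$ starts, $\st.p(q)=0$ by \V{Iq0}. While both sessions last, $q$
sends no notification, so $\notify.q.p$ and $\st.p(q)$ remain zero. By
\V{Iq3}, $\notify.p.q+\st.q(p)>0$. Hence $\wl.p(q)>0$ by \V{Iq2}, and
the guard of line 13 is false. Finally, a process prompted in its
initial state can start at once, because its counters are zero. \qed
\end{proof}

\section{Liveness}\label{liveness}

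\subsection{Weak fairness}

An infinite execution, in which stuttering is allowed, treats a set of
steps \emph{fairly} if this set is infinitely often disabled or
infinitely often taken. Following \cite{Hes11}, we call an execution
\emph{weakly fair for $p$} if it treats fairly $\K{forward}(p)$ and,
for every $q$, each alternative of $\K{receive}(q,p)$ and of
$\K{receive}(p,q)$. It is \emph{weakly fair} if it is so for every $p$.
Nothing is required of the environment.

\begin{theorem}[maximal concurrency]\label{concur}
In an execution that is weakly fair for $p$, either $p$ is idle
infinitely often, or there is a $q$ such that eventually always
$p\bowtie q$.
\end{theorem}

\begin{theorem}[starvation freedom]\label{starve}
In a weakly fair execution, every process is idle infinitely often.
\end{theorem}

We call a process \emph{stuck} if it is eventually never idle. Since
\pc\ only increases during a session, a stuck process eventually stays
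at one line. We prove both theorems by finding out what it waits for.

\subsection{Empty channels}

\begin{lemma}\label{limit}
Suppose that an execution treats the alternatives of $\K{receive}(q,p)$
and $\K{receive}(p,q)$ fairly, and that $p$ starts only finitely often.
Then, from some time onward, $\st.q(p)$ is constant and
\[
\notify.p.q=0,\qquad \we.p(q)=|\st.q(p)=1|,\qquad
\wl.p(q)=|\st.q(p)>0| .
\]
\end{lemma}

\begin{proof}
Process $p$ sends finitely many notifications, and those for $q$ are
all received. After the last one has been sent, the two counters cannot
increase, so they become constant. From then on no answer is in transit
from $q$ to $p$, for its reception would change a counter. The
equations now follow from \V{Iq1} and \V{Iq2}, and they determine
$\st.q(p)$. \qed
\end{proof}

\subsection{Progress at the waiting lines}

\begin{lemma}\label{blocker}
Let $p$ be stuck in an execution that is weakly fair for $p$. Then $p$
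is stuck at 13 or 14. Moreover, there is a stuck process $q$,
eventually always in conflict with $p$, for which one of the following
holds:
\begin{itemize}
\item[(a)] $p$ is stuck at 13, and the last start of $q$ precedes that
of $p$;
\item[(b)] $q<p$, and $q$ is stuck at 14 or 15;
\item[(c)] $q$ is stuck at 15.
\end{itemize}
\end{lemma}

\begin{proof}
By fairness, $p$ is not stuck at 15. Apply Lemma \ref{limit} to the
finitely many neighbours $q$ of its last session. The counters end up
at most 1, so $p$ is not stuck at 12. Let it be stuck at
$\ell\in\{13,14\}$.

If the final value of $\st.q(p)$ is 0, both counters for $q$ end up
zero, and the conjunct for $q$ in the guard of line $\ell$ is
eventually always true. If the final value is positive, \V{Iq0} shows
that $q$ is stuck and eventually always in conflict with $p$. In that
case Lemma \ref{limit} also applies with $p$ and $q$ exchanged, so that
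$\st.p(q)$ becomes constant. Thus every conjunct of the guard becomes
constant. By fairness, the conjunct of some $q$ ends up false. This $q$
is of the second kind, so $\wl.p(q)$ ends up 1. We distinguish three
cases, in which values are final values unless stated otherwise.

First, suppose that $p$ executes \T{give} for $q$ in its last session.
Then $q<p$, and $\we.p(q)=0$ from that step onward. Lemma \ref{limit}
gives $\st.q(p)=2$, and \V{Iq6} gives (b).

Second, suppose that it does not, and that $\st.p(q)=0$. Then
$\st.p(q)=0$ and $\wl.p(q)>0$ have held ever since the last start of
$p$. Hence $\ell=13$, and $p$ has received no notification from $q$
since that start. All notifications of $q$ to $p$ are eventually
received, so the last start of $q$ came earlier. This is (a).

Third, suppose that it does not, and that $\st.p(q)>0$. The conjunct at
line 13 is then true, so $\ell=14$. If $q<p$, then $\st.p(q)=1$ and
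$\free.p(q)$ holds, contrary to the choice of $q$. So $p<q$ and
$\we.p(q)=1$, whence $\st.q(p)=1$. Fairness of \T{ask} excludes the
final value $\st.p(q)=1$, so $\st.p(q)=2$. By Lemma \ref{limit},
$\we.q(p)=0$ and $\wl.q(p)=1$. If $q$ were stuck at 13 or 14, its
alternative \T{give} for $p$ would be eventually always enabled. It
would then be taken and change $\st.q(p)$. This leaves (c). \qed
\end{proof}

\subsection{End of proofs}

Theorem \ref{concur} is contained in Lemma \ref{blocker}.

For Theorem \ref{starve}, consider a weakly fair execution. No process
is stuck at 15, so (c) never occurs. If some process were stuck at 14,
the lowest one would satisfy (b), which contradicts its minimality. So
no process is stuck at 14, and (b) never occurs. If some process were
stuck at 13, the one with the earliest last start would satisfy (a),
again a contradiction. Hence no process is stuck. \qed

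\begin{corollary}\label{reset}
The algorithm is memoryless.
\end{corollary}

\begin{proof}
Continue from a reachable state in a weakly fair way, without steps of
the environment. Only finitely many processes are involved, and they
all become idle by Theorem \ref{starve}. Then all values of \st\ are
zero by \V{Iq0}. The counters become zero by Lemma \ref{limit}, and the
channels are then empty by \V{Iq1} and \V{Iq2}. \qed
\end{proof}

\section{Two Variations}\label{variations}

\subsection{FIFO channels}\label{fifo}

If claims cannot be overtaken, the higher process need not split its
answer. We keep the guard of \T{give} and replace its body by
\begin{tab}
\> $\both.p.q\inc$ ; $\st(q):=0$ .
\end{tab}

\begin{theorem}\label{fifothm}
With FIFO channels, the modified algorithm is a memoryless solution
with FCFS and maximal concurrency. It satisfies
\[
M(p,q)\;\le\;2\,(s(p,q)+s(q,p))+\min(s(p,q),s(q,p)) .
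\]
In particular, its cost is at most $5/2$.
\end{theorem}

\begin{proof}
The new \T{give} acts on \V{Iq1} and \V{Iq2} as \V{leave} does. It
clearly preserves \V{Iq0} and \V{Iq4}--\V{Iq6}. For \V{Iq3}, let $h$
execute \T{give} for $l<h$ while both have started and are in conflict.
By the guard, $\wl.h(l)>\we.h(l)$. So $h$ has received more messages
\early\ than \late\ from $l$. In each session, $l$ sends at most one
\early\ to $h$, and if so it sends one \late\ when the session ends.
Hence there is a session of $l$ whose \early\ has been received by $h$
and whose \late\ has not. If this is the current session of $l$, then
$\st.l(h)=2$. Otherwise, the notification of the current session is
queued behind that \late, so $\notify.l.h>0$. In both cases \V{Iq3} is
preserved.

Thus all seven invariants hold. The proofs of Theorems
\ref{pmx}--\ref{starve} and Corollary \ref{reset} now apply as they
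stand, since they do not use which value other than 1 is assigned by
\T{give}.

As for the count, each notification causes at most one message \both\
or \late. The remaining messages are the messages \early\ from $l$ to
$h$. There is at most one for each session of $l$ with neighbour $h$,
and at most one for each notification from $h$ to $l$. \qed
\end{proof}

\subsection{Dropping FCFS}\label{nofcfs}

Without FCFS, a process can approach its neighbours one at a time, in
the classical manner of ordered resource acquisition \cite{Hav68}. We
remove \T{ask} and \T{give}, and add a private set \V{sent} that is
initially empty and is emptied by \V{leave}. On reception of \notify,
the test $\pc\ge13\land q\in\nbh$ becomes $q\in\V{sent}$. Lines 12--14
of \K{forward} are replaced by the following loop, each inner line of
which is one step.
\begin{tab}
\> $\K{for}\ q\in\nbh$ in decreasing order \K{do}\\
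\>\> $\K{await}\ \wl(q)\le1$ ; $\notify.p.q\inc$ ; $\we(q)\inc$ ;
     $\wl(q)\inc$ ; \K{add} $q$ \K{to} \V{sent} ;\\
\>\> $\K{await}\ \free(q)$\\
\> \K{od} .
\end{tab}
The environment may abort the loop at any point by \V{leave}.

\begin{theorem}\label{two}
This algorithm is a memoryless solution with maximal concurrency and
cost 2. It does not need FIFO channels. No solution has a smaller cost.
\end{theorem}

\begin{proof}
The only answer is \both. So the cost is at most 2, we have $\we=\wl$,
and \st\ is at most 1. Invariants \V{Iq1} and \V{Iq2} hold as before.
So do \V{Iq0} with consequent $q\in\V{sent}.p$, and \V{Iq3} with
antecedent $q\in\V{sent}.p\land p\in\V{sent}.q$. Once awaited,
$\free(q)$ stays true until \V{leave}. If $l<h$ are in conflict and
both in \CS, then $\wl.l(h)=0$. Hence $\st.h(l)=0$, and therefore
$\wl.h(l)=0$. By \V{Iq2}, this contradicts \V{Iq3}.

Lemma \ref{limit} holds whenever $p$ sends finitely many notifications.
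So, under weak fairness for $p$, process $p$ can be stuck only while
awaiting some $\free(q)$, with eventually always $\st.q(p)=1$. This
gives maximal concurrency. Under weak fairness for all processes,
choose such $p$ and $q$ with $p+q$ minimal. Then $q$ is stuck too, say
while awaiting $\free(r)$. We have $r\le p$ because $p\in\V{sent}.q$,
so $r=p$ by minimality. Thus $\st.p(q)=\st.q(p)=1$ from some time
onward, and the higher of the two can proceed. This contradiction
proves starvation freedom. The algorithm is memoryless by the proof of
Corollary \ref{reset}.

Finally, suppose that a solution has cost below 2. Let the only session
be one of $p$ with $\nbh.p=\{q\}$. At most one message is sent. Process
$q$ cannot send before it has received, for otherwise it could also do
so in an execution without sessions. So $p$ enters \CS\ without
receiving anything. The same holds with $p$ and $q$ exchanged, and the
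two behaviours together violate \V{PMX}. \qed
\end{proof}

\section{Lower Bounds}\label{lower}

\begin{theorem}\label{low52}
Every memoryless FCFS solution for infinitely many processes has cost
at least $5/2$, even if the channels are FIFO.
\end{theorem}

\begin{theorem}\label{low3}
If messages may overtake one another, every memoryless FCFS solution
for infinitely many processes has cost at least 3.
\end{theorem}

The proofs use neither aborts nor maximal concurrency, and they put no
bound on the size of messages or states. The common part shows that two
processes with crossed notifications sometimes both have to send a
second message before either enters \CS. For Theorem \ref{low3}, we
then use overtaking to provoke such a second message in every session
of a long sequence.

\subsection{Formalization}

Each process is an arbitrary, possibly nondeterministic automaton with
one initial state. A step changes the state of one process, receives at
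most one message, and sends finitely many. The possible steps depend
only on that state and on the message received, including its sender.
An idle process can always be prompted, and a prompt sends nothing.
Weak fairness refers to countably many sets of non-environment steps,
each belonging to a single process.

Throughout this section, we fix a memoryless FCFS solution that
satisfies (\ref{cost}) with some $c<3$. A \emph{run} is a finite
execution without aborts, regarded as a sequence of steps. To check
that a sequence of steps is a run, it suffices to check that each
process follows its automaton and that every message is sent before it
is received. With FIFO channels, the messages received on a channel
must also be an initial segment of those sent. All constructions before
Section \ref{overtaking} preserve this property.

Every run has a \emph{completion}: a continuation without prompts that
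ends in the initial state. In a completed run, every session has passed
through \CS.

The \emph{vertices} of a run are the processes that are prompted or
named as neighbours. Vertices $x$ and $y$ are \emph{adjacent} if
$s(x,y)+s(y,x)>0$. By (\ref{cost}), only adjacent processes
communicate, so we can discard the steps of processes that are not
vertices. We say that a run \emph{splits at} $\{x,y\}$ if its vertices
are partitioned into a \emph{side} of $x$ and a side of $y$, with
$\{x,y\}$ as the only adjacent pair between them.

For every process and every neighbourhood, we fix one way of being
prompted in the initial state and starting at once. We call this the
\emph{standard start}.

\subsection{Two necessary messages}

\begin{lemma}\label{handover}
Let a run split at $\{x,y\}$. Suppose that $x$ enters \CS\ in a session
with neighbour $y$, and that later $y$ enters \CS\ in a session with
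neighbour $x$. Then $x$ sends a message to $y$ in or after the step in
which it leaves that \CS.
\end{lemma}

\begin{proof}
Cut the run after the entry of $y$. By \V{PMX}, $x$ has left \CS\ by
then. If it sends no such message, we can delete all steps of its side
from its exit onward. The result is a run that violates \V{PMX}. \qed
\end{proof}

\begin{lemma}\label{idle}
Consider a run in which $x$ is not prompted and is adjacent only to
$y$, and in which $y$ has just one session and has started it. The
steps of $x$ in this run can be extended to a sequence that leads $x$
back to its initial state, in which it receives only the notification
of $y$ and sends exactly one message, addressed to $y$.
\end{lemma}

\begin{proof}
Complete the run. Since $c<3$, at most two messages pass between $x$
and $y$, one of which is the notification. It therefore suffices to
show that $x$ sends a message. Suppose that it does not. Cutting after
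the entry of $y$ and deleting the steps of $x$, we obtain a run $R$ in
which $x$ takes no step, and which ends with $y$ in \CS\ and
$x\in\nbh.y$.

Now take a completed run whose only session is one of $x$ with
$\nbh.x=\{y\}$. If $x$ receives nothing before it enters \CS, keep only
the steps of $x$ up to its entry. Otherwise, the only two messages are
the notification of $x$ and a message from $y$. In that case keep the
steps of $x$ up to its entry and all steps of $y$. Either way, we get a
run that ends with $x$ in \CS\ and every other process in its initial
state. Appending $R$ violates \V{PMX}. \qed
\end{proof}

When $x$ performs the sequence of Lemma \ref{idle}, we say that it
\emph{answers and forgets} $y$. Afterwards $x$ may be bound by FCFS to
wait for $y$, but its state does not show this.

\subsection{Crossed notifications}

A \emph{cell} consists of six different processes $p,p',p''$ and
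$q,q',q''$. The following definitions are symmetric in $p$ and $q$. A
\emph{duel} on the cell is a run, together with a split at $\{p,q\}$,
such that
\begin{itemize}
\item no process has more than one session;
\item $p$ and $q$ make their standard starts, with neighbourhoods
$\{q,p',p''\}$ and $\{p,q',q''\}$, respectively;
\item neither of them receives anything from the other before its own
start.
\end{itemize}
In a duel, the notification is the first message from $p$ to $q$.
Indeed, the steps of the side of $p$ before the prompt of $p$ form a
run in which $p$ and $q$ are not adjacent. The two notifications are
the same in all duels on the cell.

We call $p$ \emph{open} in a duel if $p$ has not entered \CS, and $p''$
is not prompted and is adjacent only to $p$. A duel is \emph{won} by
$p$ if its last step is the entry of $p$, and $q$ is open. Then $q$ is
the \emph{loser}.

Let $U$ be an initial part of the sequence of steps of the side of $p$
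that contains the start of $p$. We write $U=U^0U^1$, where $U^0$ ends
with that start. We call $U$ a \emph{half} of $p$ if in $U$ process $p$
receives from $q$ at most the notification.

The next lemma says that a process cannot always be made to wait for
its opponent. The reason is that the opponent may be at the end of an
infinite chain of waiting processes.

\begin{lemma}\label{chain}
Let $D_0,D_1,\dots$ be duels with pairwise disjoint sets of vertices,
where $D_k$ is a duel between $p_k$ and $q_k$. Let $p_k$ be open in
$D_k$, and let $U_k$ be a half of $p_k$ in $D_k$. Then, for some $k$,
there is a duel $D$ on the cell of $D_k$ such that
\begin{itemize}
\item[(i)] $D$ is won by $p_k$, and each vertex of $D$ is a vertex of
some $D_j$;
\item[(ii)] the steps of $p_k$ in $U_k$ are an initial part of its
steps in $D$;
\item[(iii)] the side of $p_k$ in $D$ is disjoint from the side of
$q_k$ in $D_k$.
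\end{itemize}
\end{lemma}

\begin{proof}
Let $B_k$ consist of the side of $p_k$ in $D_k$ together with $q_k$,
$q_k'$, $q_k''$. These sets are pairwise disjoint. We construct an
infinite execution that begins with $U_0^0$ and continues with stages
$k=0,1,\dots$. Stage $k$ has six parts.
\begin{enumerate}
\item Perform $U_{k+1}^0$.
\item Let $p_{k+1}''$ answer and forget $p_{k+1}$, and then make its
standard start with neighbourhood $\{p_{k+1},q_k'\}$.
\item Let $q_k'$ answer and forget $p_{k+1}''$, and then make its
standard start with neighbourhood $\{p_{k+1}'',q_k\}$.
\item Let $q_k$ answer and forget $q_k'$, and then make its standard
start with neighbourhood $\{p_k,q_k',q_k''\}$.
\item Perform $U_k^1$, omitting the steps of $p_k''$ if $k>0$.
\item Go through the first $k$ fairness sets. Take a step from each one
that is enabled and belongs to a process outside $\bigcup_{j>k}B_j$.
\end{enumerate}

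We check that this is possible. Part 1 finds $B_{k+1}$ untouched. For
part 2, apply Lemma \ref{idle} to $D_{k+1}$. The resulting sequence
extends the steps of $p_{k+1}''$ in $U_{k+1}$, and we perform what
remains of it after part 1. For parts 3 and 4, apply Lemma \ref{idle}
to the preceding steps of stage $k$, which form a run by themselves. In
part 5, the omitted steps have been done in stage $k-1$. They send at
most the answer of $p_k''$, which is the first message in its channel.
The only other message that $U_k^1$ needs from outside is the
notification of $q_k$, which is sent in part 4. By part 6, the
execution is weakly fair.

Starvation freedom implies that $p_0$ enters \CS. Consider the first
entry of any of the processes $p_k$, $q_k$ with $k\ge0$. By FCFS, for
every $k$, the processes
\[
p_{k+1},\quad p_{k+1}'',\quad q_k',\quad q_k
\]
can enter only in this order. So the first entry is that of some $p_k$.
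It comes after part 5 of stage $k$, because $p_k$ does not enter in
$U_k$. Let $D$ be the execution up to and including this entry.

The only adjacent pairs between different sets $B_j$ are the pairs
$\{q_j',p_{j+1}''\}$. So $D$ splits at $\{p_k,q_k\}$. For the side of
$p_k$ we take the vertices that lie in $B_0\cup\dots\cup B_{k-1}$ or in
the side of $p_k$ in $D_k$. Thus $D$ is a duel, $q_k$ is open in it,
and (i)--(iii) hold by construction. \qed
\end{proof}

\begin{lemma}\label{speak}
There is a duel in which neither $p$ nor $q$ has entered \CS, and each
has sent the other a second message.
\end{lemma}

\begin{proof}
Say that a process \emph{speaks} in a won duel if it sends its opponent
a second message before the last step. If both speak in some won duel,
we remove the last step and are done. So assume that this never
happens.

By a \emph{family} we mean an infinite sequence of duels with pairwise
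disjoint sets of vertices. A family can be divided into infinitely many
infinite subfamilies. If we apply Lemma \ref{chain} to each of them,
the resulting duels form a family again, by (i). Take infinitely many
disjoint cells, and on each the duel that consists of just the two
standard starts. In this way we obtain from them a family of won duels.

Now let $D_0,D_1,\dots$ be any family of won duels. Name the processes
so that $p_k$ is the loser of $D_k$. Let $U_k$ consist of the steps of
its side, up to and including the last one in which $p_k$ sends to
$q_k$. This is a half. Indeed, if $p_k$ does not speak, $U_k$ ends with
its start, and if $p_k$ speaks, then $q_k$ does not. Lemma \ref{chain}
gives an index $k$ and a duel $D$ won by $p_k$.

We claim that $q_k$ speaks in $D$. Otherwise, the sequence $U$ of all
steps of the side of $p_k$ in $D$ is a half. Let $W$ be the sequence of
steps of the side of $q_k$ in $D_k$. By (iii), $U$ and $W$ belong to
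disjoint sets of processes. From the other side, $U^1$ needs at most
the notification sent in $W^0$. The sequence $W^1$ needs only messages
that $p_k$ sends in $U_k$, and by (ii) these are also its first
messages to $q_k$ in $U$. So $U^0W^0U^1W^1$ is a run. It ends with both
$p_k$ and $q_k$ in \CS, contrary to \V{PMX}. This proves the claim.

Thus the loser of $D$ speaks. By (ii), the winner of $D$ speaks as well
if it spoke as the loser of $D_k$. Applying this construction to
infinitely many subfamilies, we get a family of won duels in which
every loser speaks. Applying it once more, to that family, we get a won
duel in which both speak. This contradicts our assumption. \qed
\end{proof}

\noindent\emph{Proof of Theorem \ref{low52}.}
Complete the duel of Lemma \ref{speak}. Both $p$ and $q$ enter \CS\ in
the completion. By Lemma \ref{handover}, the first to do so sends the
other one more message. So $M(p,q)\ge5$ while $s(p,q)=s(q,p)=1$. Hence
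$c\ge5/2$. \qed

\subsection{Overtaking messages}\label{overtaking}

\noindent\emph{Proof of Theorem \ref{low3}.}
Take the duel of Lemma \ref{speak}. Its completion adds a message
between $p$ and $q$, and $2c<6$. So the duel itself contains exactly
four such messages: the two notifications, a message $m_p$ from $p$,
and a message $m_q$ from $q$. By symmetry, assume that $m_p$ is sent
before $m_q$.

Let $W_p$ be the steps of the side of $p$, up to and including the
sending of $m_p$. Let $W_q$ be the steps of the side of $q$. From the
other side, $W_p^1$ receives at most the notification of $q$, and
$W_q^1$ at most the notification of $p$ and $m_p$. Neither sequence
contains an entry of $p$ or $q$.

For every $k\ge2$, we construct a run $R_k$ that splits at $\{p,q\}$,
with sides contained in those of the duel. Put $(x,y)=(p,q)$ if $k$ is
even, and $(x,y)=(q,p)$ if $k$ is odd. At the end of $R_k$ the
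following will hold.
\begin{enumerate}
\item $s(p,q)+s(q,p)=k$ and $M(p,q)=3k-2$.
\item The side of $y$, with its internal channels, is in the state
produced by $W_y^0$.
\item Process $x$ is in a session with neighbour $y$, in which it has
not yet entered \CS. Its notification reached $y$ before the latest
start of $y$.
\item The message $m_x$ is in transit from $x$ to $y$.
\end{enumerate}

For $R_2$, perform $W_p^0$, let $q$ answer and forget $p$, and then
perform $W_q^0$ and $W_p^1$. The answer of $q$ stays in transit. The
four messages are the two notifications, this answer, and $m_p$.

Given $R_k$, consider a completion. By FCFS, $x$ enters \CS\ before $y$
does. By Lemma \ref{handover}, $x$ sends a new message to $y$, which
brings $M(p,q)$ to $3k-1$. Since $ck<3k$, no other message is sent
between $p$ and $q$ in the completion. In particular, the side of $x$
needs no new message from $y$. We can therefore append to $R_k$ just
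the steps that the side of $x$ takes in the completion. After this, the
side of $x$ is in its initial state and has received all messages from
$y$. The side of $y$ has not moved.

Now append $W_x^0$. This opens a new session of $x$ and sends its
notification to $y$. Then append $W_y^1$. This is possible because the
new notification and the old message $m_x$ are both in transit, and can
be received in any order. The sequence $W_y^1$ sends $m_y$ to $x$, so
that $M(p,q)=3k+1$. The resulting run $R_{k+1}$ has the four
properties, with $x$ and $y$ exchanged.

It follows that $3k-2\le ck$ for all $k\ge2$, contrary to $c<3$. \qed

\begin{remark}
Both lower bounds remain true if (\ref{cost}) is relaxed by an additive
constant, even one that depends on $p$ and $q$. A finite execution of a
memoryless algorithm that violates (\ref{cost}) can be continued to the
initial state and then repeated, which makes the excess arbitrarily
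large.
\end{remark}

\section{Conclusions}\label{conclusion}

The two stages of the algorithm of \cite{Hes11} can share their
messages. Splitting the answer to a notification into an early and a
late part halves the worst-case count and removes all waiting from
aborts. For memoryless solutions with infinitely many processes, the
least possible cost is now known: it is 2 without FCFS, $5/2$ with FCFS
on FIFO channels, and 3 with FCFS when messages can overtake one
another.

Three questions about the lower bounds remain. Lemma \ref{chain} builds
an infinite chain of waiting processes, and we do not know the optimum
for a fixed finite number of processes. We count messages for each
pair, and an average over all pairs might be smaller. Finally, we do
not know whether a bounded amount of memory that survives idle periods
can bring the cost of FCFS below 3 when messages can overtake one
another.

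\end{document}
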